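# $n$-Step Temporal Difference Learning: Arbitrary Error Curves and the Gain from Optimal $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the error of tabular $n$-step temporal difference (TD) learning depends on $n$ when the diminishing step-size sequence is held fixed. Our objective is the asymptotic mean squared error of the value estimates. Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. We show that every positive function on $\{1,\dots,L\}$ whose values differ by a factor of at most $c_L\sqrt H$ is exactly the error curve of some ergodic Markov reward process. The order $\sqrt H$ cannot be improved. We also prove that the largest factor by which tuning $n$ can improve on $n=1$ is $\Theta(\sqrt H)$, and that the largest possible optimal $n$ is $\Theta(\sqrt H)$. For fixed $m\ne n$, the worst-case ratio of the $m$-step error to the $n$-step error is $\Theta(\sqrt H)$ if $m$ divides $n$, and $\Theta(H)$ otherwise. These results give the exact order of the loss from selecting $n$ by the variance of the return, as proposed by Mandal and Bhatnagar. They also show that local search on the true error does not remove this loss.

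## I. Introduction

Policy evaluation is a basic step in reinforcement learning, and $n$-step TD, or TD($n$), is a standard method for it [2]. The algorithm moves the estimate at a state towards the discounted sum of the next $n$ rewards and the estimate at the state reached. The usual explanation of the role of $n$ is a trade-off: a larger $n$ removes the initial bias faster but adds variance. On this view, $n=1$ should be best once the bias has disappeared.

Mandal and Bhatnagar [1] ask for the optimal $n$ on a given problem with given step-sizes. Their SDPSA algorithm searches $\{1,\dots,L\}$ by zeroth-order gradient steps. Its objective $J(n)$ is the long-run variance of the $n$-step return, which serves as an observable substitute for the error of the value estimates. Three questions determine how far this approach can go. How much is lost by the substitution? Does the true error have a shape that local search could exploit? How large must $L$ be? We answer all three for diminishing step-sizes, the regime analysed in [1].

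Kearns and Singh [3] formalized the trade-off through upper bounds for a synchronous, phased version of TD. Singh and Dayan [4] derived exact learning curves for offline TD($\lambda$) and examined them numerically. Chen et al. [5] proved finite-sample upper bounds for TD($n$) along a trajectory. With the step-size retuned for each $n$, their bounds suggest an $n$ of order $H$. Daley, White and Machado [6] compare the variances of different returns, and Duan and Wainwright [7] analyse batch multi-step estimators.

The closest comparisons of actual errors on a common instance are between TD and Monte Carlo. Cheikhi and Russo [8] quantify the advantage of batch TD through the pooling of trajectories. Pan and Schölkopf [9] show, under phased and i.i.d. sampling, that the limiting variance of multi-step TD is at most that of Monte Carlo. They also show that several short phased updates have no more variance than one long update. To our knowledge, earlier work does not determine which error curves are possible, or how much a longer lookahead can *reduce* the limiting variance. Our contributions are as follows.

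1. We prove that for $2\le n\le\sqrt H$, the largest ratio of the error of TD(1) to that of TD($n$) is of order $\sqrt H/n$. In particular, two-step TD can have both the smaller contraction modulus and a limiting variance smaller by a factor of order $\sqrt H$ (Theorems 1 and 2).
2. We show that, for large $H$, a search range $L$ of order $\sqrt H$ is necessary and sufficient to contain the optimal $n$ (Theorem 2).
3. We determine the order of the worst-case error ratio for every fixed pair of lookaheads. It depends on whether the first divides the second (Theorem 3).
4. We realize arbitrary error curves exactly, up to a dynamic range of the best possible order in $H$ (Theorem 4).

Throughout, TD(1) means $n=1$. The covariance formula from which we start is standard in stochastic approximation [10], [11], and layered examples are used in [8]. The new ingredients are a comparison between lookaheads and a construction in which different routes have the same total delay but different delays along every residue class modulo $n$. All results concern the last iterate as the step-size tends to zero. They do not cover the large constant step-sizes in the experiments of [1].

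## II. The Setting and the Proposed Construction

### A. The TD($n$) Algorithm and Its Error

Fix $\gamma\in[1/2,1)$ and let $H=1/(1-\gamma)$. As in [1], the states $\{S_k\}$ under the given policy form a finite ergodic Markov chain, and the reward $R_{k+1}$ is a function of $(S_k,S_{k+1})$. Let $P$ be the transition matrix, $d$ the stationary distribution, $D=\operatorname{diag}(d)$, and $V$ the value function. Put
$$\xi_{k+1}=R_{k+1}+\gamma V(S_{k+1})-V(S_k),\qquad \sigma^2(x)=\mathbb E[\xi_{k+1}^2\mid S_k=x].$$
An *instance* is such a process with $\sigma^2\not\equiv0$. Starting from any fixed $V_0$, TD($n$) performs the updates
$$V_{k+1}(s)=V_k(s)+b_k\mathbf 1\{S_k=s\}\Big(\sum_{j=1}^n\gamma^{j-1}R_{k+j}+\gamma^nV_k(S_{k+n})-V_k(s)\Big).\tag{1}$$
We take $b_k=b(k+1)^{-\theta}$ with $0<b\le1$ and $1/2<\theta<1$. The *error curve* of the instance is
$$\mathcal E(n)=\lim_{k\to\infty}\frac1{b_k}\,\mathbb E\sum_s d(s)\big(V_k(s)-V(s)\big)^2.\tag{2}$$
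Thus $\mathcal E(m)/\mathcal E(n)$ is the limiting ratio of the mean squared errors of TD($m$) and TD($n$).

The objective of [1], evaluated at the converged value function, is
$$J(n)=\mathbb E\Big(\sum_{j<n}\gamma^j\xi_{j+1}\Big)^2=\frac{1-\gamma^{2n}}{1-\gamma^2}\sum_xd(x)\sigma^2(x),\tag{3}$$
where $S_0\sim d$. The second equality is the familiar orthogonality of martingale differences. It shows that $J$ is always minimized at $n=1$.

Below, $c$ and $C$ are positive absolute constants that may change between occurrences. The symbol $\asymp$ denotes equality up to such constants, $|\cdot|$ is the Euclidean norm, and $\delta_s$ is the unit vector at $s$.

### B. The Proposed Family of Chains

The idea is as follows. Noise entering at one state reaches the estimates at earlier states after a random delay, and a widely spread delay averages the noise out. TD(1) waits for an update at every state of a route, while TD($n$) waits only at every $n$th state. We build routes whose mean delays agree for TD(1) but are far apart for TD($n$).

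A *module* has three parameters: an integer $m\ge1$, a nonempty finite set $Q$ of integers at least $2$, and an integer $M\ge0$. With $\Lambda=\sum_{q\in Q}q$, we require
$$m\Lambda4^M\le H.\tag{4}$$
We call $M$ *maximal* if also $H<4m\Lambda4^M$. Put $\Omega=\lceil H^2\rceil$. For $1\le i\le M$, define the integers
$$w_i=2^{\lfloor(M-i)/2\rfloor},\qquad p_i=2^{M+i}/w_i.$$
They satisfy
$$p_iw_i^2\le4^M2^{-(M-i)/2},\qquad\sum_ip_iw_i^2\le4\cdot4^M,\qquad\sum_i\frac1{w_i}\le4,\qquad\sum_ip_i\le2\cdot4^M.\tag{5}$$
Let $a_q(j)=1$ if $(j\bmod q)<q/2$ and $a_q(j)=-1$ otherwise, except that $a_q(j)=-2$ when $q$ is odd and $j\equiv-1\pmod q$. This sequence never vanishes and sums to zero over each period.

We describe the *time-reversed* chain. Its states are arranged in layers $0,1,2,\dots$, and it moves from each layer to a uniformly chosen state of the next, subject to the rules below. The first layers form a *delay line* and are grouped into *cells*. Cell $j$ consists of layers $jm,\dots,jm+m-1$. Its first layer is *active*, and the others are *slow* and have $\Omega$ states each.

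1. The active layer of cell $0$ is a single state $x$.
2. Cells $1,\dots,2\Lambda$ form the *stem*. Their active layers have $2^M$ states.
3. *Stages* $i=1,\dots,M$ follow. Stage $i$ consists of one *$q$-fork* for each $q\in Q$, in succession, and this fork has $qp_i$ cells. A fork has two disjoint lanes $\epsilon=\pm1$. On entering the fork, the chain picks a lane by a fresh fair coin and stays in it until the fork ends. In lane $\epsilon$, the active layer of cell $j$ has $w_i(3+\epsilon a_q(j))$ states, and each slow layer has $\Omega$ states.
4. The delay line is followed by layer $N$, a single state $u$. At each step the chain stays at $u$ with probability $\gamma$.
5. After $u$ come $m\Lambda$ slow layers of $\Omega$ states each, and then a layer $\{y_+,y_-\}$.

By (4) and (5),
$$N=m\Big(1+2\Lambda+\Lambda\sum_ip_i\Big)\le5H,\qquad\text{so}\qquad\gamma^N\ge4^{-5}.\tag{6}$$

Join one or more modules in a ring, with the states $y_\pm$ of each module leading to the state $x$ of the next. The resulting chain is irreducible, and the loop at $u$ makes it aperiodic. Let $P$ be its time reversal.

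Under $P$, each state $x$ moves to the two states $y_\pm$ of the preceding module with equal probability. Give these transitions rewards $\pm r_x$, where $r_x>0$, and give all other transitions reward zero. Then $V\equiv0$, $\sigma^2(x)=r_x^2$, and $\sigma^2$ vanishes elsewhere.

## III. Asymptotic Error Analysis

This section proves bounds that hold for every instance. Lemma 1 gives a formula for $\mathcal E(n)$, and Lemma 2 interprets it through random delays. Proposition 1 compares the delays of TD(1) and TD($n$). Theorem 1 then limits what a change of $n$ can achieve.

Let $\{X_j\}$ be the time reversal of $\{S_k\}$, and let $\mathbb E_x$ denote expectation given $X_0=x$. Define
$$A_n=D(I-\gamma^nP^n),\qquad z_n=\sum_{j<n}\gamma^j\delta_{X_j}.$$
For a function $g$ of a state $s$ and a time $t>0$, put
$$\|g\|^2=\sum_sd(s)\int_0^\infty g(s,t)^2\,dt.$$
We regard $e^{-tA_n}z$ as such a function and set
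$$K_n(x)=\mathbb E_x\|e^{-tA_n}z_n\|^2.$$
Since $P$ is a contraction in $L^2(d)$, every vector $y$ satisfies
$$y^\top A_ny\ge(1-\gamma^n)\,y^\top Dy.\tag{7}$$

**Lemma 1.** *The limit (2) exists, and*
$$\mathcal E(n)=\sum_xd(x)\sigma^2(x)K_n(x).\tag{8}$$
*With a constant step-size $\alpha$, every limit point of the expression in (2) equals the right side of (8) up to $O(\sqrt\alpha)$.*

*Proof.* We include the standard Poisson equation argument [10], [11]. Constants in $O(\cdot)$ may depend on the instance, on $n$ and on the step-size parameters and $V_0$.

Let $e_k=V_k-V$ and $A=A_n$. The iterates are uniformly bounded, since (1) preserves any sup-norm ball of radius at least $H\max|R|$. The process $Z_k=(S_k,\dots,S_{k+n})$ is a finite ergodic chain, whose kernel we denote by $\Pi$. We have $e_{k+1}=e_k+b_k(\eta(Z_k)-B(Z_k)e_k)$, where
$$\eta(Z_k)=\delta_{S_k}\sum_{j<n}\gamma^j\xi_{k+j+1},\qquad B(Z_k)=\delta_{S_k}(\delta_{S_k}-\gamma^n\delta_{S_{k+n}})^\top.$$
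The stationary means of $\eta$ and $B$ are $0$ and $A$.

Solve $\hat\eta-\Pi\hat\eta=\eta$ and $\hat B-\Pi\hat B=B-A$, and put $y_k=e_k+b_k(\hat\eta(Z_k)-\hat B(Z_k)e_k)$. Since $b_{k+1}-b_k=O(b_k^2)$,
$$y_{k+1}=(I-b_kA)y_k+b_k(\zeta_{k+1}-\Xi_{k+1}e_k)+O(b_k^2).$$
Here $\zeta_{k+1}=\hat\eta(Z_{k+1})-\Pi\hat\eta(Z_k)$ and $\Xi_{k+1}=\hat B(Z_{k+1})-\Pi\hat B(Z_k)$ are bounded martingale differences.

In stationarity, the partial sums of $\zeta_{k+1}$ differ by a bounded amount from those of $\eta(Z_k)$. They therefore differ by a bounded amount from the partial sums of the martingale differences $\xi_{k+1}\sum_{j<n}\gamma^j\delta_{S_{k-j}}$. Hence the two sequences have the same stationary covariance, and
$$\mathbb E\,\zeta_k\zeta_k^\top\to\Gamma:=\sum_xd(x)\sigma^2(x)\,\mathbb E_xz_nz_n^\top.$$

Write $C_k=\mathbb E\,y_ky_k^\top$ and $\mathcal LC=AC+CA^\top$. Then
$$C_{k+1}=(I-b_k\mathcal L)C_k+b_k^2\big(\Gamma+o(1)+O(\mathbb E|y_k|+b_k)\big).$$
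By (7), there is a $\kappa>0$ such that $I-b\mathcal L$ contracts the Frobenius norm by a factor $1-\kappa b$ for small $b$. This first gives $C_k\to0$, and so $\mathbb E|y_k|\to0$.

Let $\Sigma=\mathcal L^{-1}\Gamma=\int_0^\infty e^{-tA}\Gamma e^{-tA^\top}dt$ and $F_k=C_k/b_k-\Sigma$. As $b_k/b_{k+1}=1+o(b_k)$, for large $k$ we get
$$|F_{k+1}|\le(1-\kappa b_k/2)|F_k|+o(b_k).$$
Thus $F_k\to0$. Since $e_k-y_k=O(b_k)$, the limit (2) equals $\operatorname{tr}(D\Sigma)$, which is (8). For $b_k=\alpha$, the same two steps give $\limsup|C_k|=O(\alpha)$ and $\limsup|F_k|=O(\sqrt\alpha)$. ∎

Given a path of either chain, attach to its $j$th state an independent exponential *holding time* $\tau_j$, whose rate is the value of $d$ at that state. Given the path $\{S_j\}$, let $f_I$ be the density of $\sum_{j\in I}\tau_j$. Given the path $\{X_j\}$, let $\phi_k$ be the density of
$$T_k=\sum_{0\le j\le k,\ j\equiv k\ (\mathrm{mod}\ n)}\tau_j.$$
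Lemma 2 and Proposition 1 hold for any discount factor in $(0,1)$ and any stochastic matrix with a positive invariant measure $d$. They need neither irreducibility nor normalization of $d$.

**Lemma 2.** *For every vector $v$,*
$$(e^{-tA_n}Dv)(s)=\sum_{l\ge0}\gamma^{nl}\,\mathbb E\big[v(S_{nl})f_{\{0,n,\dots,nl\}}(t)\mid S_0=s\big].\tag{9}$$
*Further,*
$$(e^{-tA_n}z_n)(s)=\frac1{d(s)}\sum_{k\ge0}\gamma^k\,\mathbb E\big[\mathbf 1\{X_k=s\}\phi_k(t)\mid X_{k\bmod n}\big].\tag{10}$$
*Finally, for every vector $z\ge0$ and every state $x$,*
$$\frac{|z|^2}2\le\|e^{-tA_n}z\|^2\le\frac{|z|^2}{2(1-\gamma^n)},\qquad\frac{\min(n,H)}5\le K_n(x)\le\frac{nH}2.\tag{11}$$

*Proof.* For $\omega>0$ and $W=D(\omega I+D)^{-1}$, we have
$$(\omega I+A_n)^{-1}D=\sum_{l\ge0}(\gamma^nWP^n)^lW.$$
This is the Laplace transform of (9). To obtain (10), take $v=\delta_y/d(y)$ in (9) and reverse the paths. Then substitute $y=X_j$, multiply by $\gamma^j$, and sum over $j<n$.

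The term $l=0$ of (9) gives $e^{-tA_n}z\ge e^{-tD}z$, and hence the first lower bound. For $y_t=e^{-tA_n}z$, inequality (7) gives $\frac d{dt}|y_t|^2\le-2(1-\gamma^n)y_t^\top Dy_t$. Integrating proves the first upper bound. The bounds on $K_n$ follow from
$$\tfrac H2(1-e^{-2n/H})\le\sum_{j<n}\gamma^{2j}\le|z_n|^2\le(1-\gamma^n)^2H^2$$
and $1-\gamma^n\le n/H$. ∎

We will use two classical facts. First, a log-concave density on $\mathbb R$ with standard deviation $\varsigma$ is bounded by $1/\varsigma$ [12, Lemma 5.5(a)]. This applies to sums of independent exponential variables. Second, Hardy's inequality [13, Theorem 327] states that for $g\ge0$,
$$\int_0^\infty\Big(\frac1t\int_0^tg\Big)^2dt\le4\int_0^\infty g^2.$$

**Proposition 1.** *Fix $x$ and let $\rho_n=e^{-tA_n}\mathbb E_xz_n$. For all integers $1\le h\le n$,*
$$\|\rho_1\|^2\le8h+256\lambda\|\rho_n\|^2,\qquad\text{where }\lambda=\sqrt{\frac{2+H/n}h}.$$

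*Proof.* Let $v=\delta_x/d(x)$, so that $\mathbb E_xz_n=D\sum_{j<n}\gamma^jP^jv$. Put $I(i,k)=\{i,i+n,i+2n,\dots\}\cap[0,k]$. By (9) and the Markov property, for every $i\ge0$,
$$\gamma^i(P^i\rho_n)(s,t)=\sum_{k\ge i}\gamma^k\,\mathbb E[v(S_k)f_{I(i,k)}(t)\mid S_0=s].\tag{12}$$
Likewise $\rho_1=\sum_{k\ge0}\psi_k$, where $\psi_k(s,t)=\gamma^k\,\mathbb E[v(S_k)f_{\{0,\dots,k\}}(t)\mid S_0=s]$.

*The first $h$ terms.* Let $\beta=1-1/(2h)$. For $k<h$ we have $\gamma^k\le1\le2\beta^k$. Hence
$$0\le\sum_{k<h}\psi_k\le2e^{-tD(I-\beta P)}\delta_x.$$
By (11) with discount factor $\beta$, this gives $\|\sum_{k<h}\psi_k\|^2\le4h$.

*Reduction to one block.* Let $U$ apply $P$ in the state variable and then convolve, at state $s$, with the exponential density of rate $d(s)$. Both operations are contractions for $\|\cdot\|$, and $\psi_{k+1}=\gamma U\psi_k$. Put $\bar H=\lceil H\rceil$ and $g=\sum_{h\le k<h+\bar H}\psi_k$. Since $\gamma^{\bar H}\le1/e$,
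$$\Big\|\sum_{k\ge h}\psi_k\Big\|=\Big\|\sum_{l\ge0}(\gamma U)^{l\bar H}g\Big\|\le2\|g\|.$$
It remains to show that $\|g\|^2\le32\lambda\|\rho_n\|^2$.

*The block.* Fix $s$. Let $\nu$ be the measure on paths $(S_0,\dots,S_k)$ with $S_0=s$ and $h\le k<h+\bar H$ that gives each path its probability times $\gamma^kv(S_k)$. For such a path put $\varsigma^2=\sum_{j\le k}d(S_j)^{-2}$.

The density $f_{\{0,\dots,k\}}$ is at most $1/\varsigma$. The inner product of two such densities is therefore at most $1/\max(\varsigma,\varsigma')$, and
$$\int_0^\infty g(s,t)^2dt\le\iint\frac{d\nu\,d\nu}{\max(\varsigma,\varsigma')}=\int_0^\infty\frac{\nu\{\varsigma\le t\}^2}{t^2}\,dt.\tag{13}$$

Now let $G=h^{-1}\sum_{i<h}\gamma^iP^i\rho_n$, so that $\|G\|\le\|\rho_n\|$. By (12),
$$G(s,t)\ge\int\frac1h\sum_{i<h}f_{I(i,k)}(t)\,d\nu.$$
The sets $I(i,k)$ with $i<h$ are disjoint, and each has at most $2+H/n$ elements. By Cauchy–Schwarz, the probability density $h^{-1}\sum_{i<h}f_{I(i,k)}$ has mean at most
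$$h^{-1}\sqrt{h(2+H/n)}\,\varsigma=\lambda\varsigma.$$
Markov's inequality gives $\int_0^tG(s,\cdot)\ge\frac12\nu\{2\lambda\varsigma\le t\}$. Hardy's inequality and a change of variable then yield
$$4\int_0^\infty G(s,t)^2dt\ge\frac1{8\lambda}\int_0^\infty\frac{\nu\{\varsigma\le t\}^2}{t^2}\,dt.$$
Combine this with (13), multiply by $d(s)$, and sum over $s$. ∎

**Theorem 1.** *The following hold for every instance and all $m,n\ge1$.*

*(a) With $\chi=\sqrt H/\min(n,H)$, we have $\mathcal E(1)\le C\max(\chi,\chi^{2/3})\,\mathcal E(n)$.*

*(b) If $m$ divides $n$, then $\mathcal E(m)\le Cm\sqrt H\,\mathcal E(n)$.*

*(c) In all cases, $\mathcal E(m)\le CmH\,\mathcal E(n)$.*

*Proof.* By (8), it suffices to prove each inequality for $K_\cdot(x)$. Part (c) is immediate from (11).

For (a), we have $K_1(x)=\|\rho_1\|^2$, and $\|\rho_n\|^2\le K_n(x)$ by Jensen's inequality. With $\bar n=\min(n,H)$, Proposition 1 and (11) give
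$$\frac{K_1(x)}{K_n(x)}\le\frac{40h}{\bar n}+256\sqrt{\frac{3H}{\bar nh}}.$$
If $n\le\sqrt H$, take $h=n$. The right side is then at most $C\chi$. Otherwise $\bar n^2>H$, so $h=\lceil(\bar nH)^{1/3}\rceil$ is at most $n$. This choice gives $C\chi^{2/3}$.

For (b), let $n=qm$. Apply Proposition 1 to the matrix $P^m$, discount factor $\gamma^m$ and lookahead $q$, with $h=1$. The corresponding horizon is at most $H$. The additive term can be absorbed because the squared norm on the right is at least $1/2$, by (11). Jensen's inequality then gives, for every $y$,
$$\|e^{-tA_m}\delta_y\|^2\le C\sqrt H\;\mathbb E_y\Big\|e^{-tA_n}\sum_{l<q}\gamma^{ml}\delta_{X_{ml}}\Big\|^2.$$
Put $z^{(j)}=\sum_{l<q}\gamma^{j+ml}\delta_{X_{j+ml}}$, so that $z_n=\sum_{j<m}z^{(j)}$. By Cauchy–Schwarz and the Markov property,
$$K_m(x)\le m\sum_{j<m}\gamma^{2j}\,\mathbb E_x\|e^{-tA_m}\delta_{X_j}\|^2\le Cm\sqrt H\sum_{j<m}\mathbb E_x\|e^{-tA_n}z^{(j)}\|^2.$$
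The functions $e^{-tA_n}z^{(j)}$ are nonnegative, so the last sum is at most $K_n(x)$. ∎

## IV. Examples and Results

We now analyse the chains of Section II-B. Lemma 3 identifies lookaheads for which a module has small error, and Lemma 4 identifies those for which its error is large. Theorems 2–4 follow by choosing the parameters.

In both lemmas, $x$ is the first state of a module with parameters $(m,Q,M)$ in an arbitrary ring, and $X_0=x$. A change of the time variable shows that $K_n$ is unaffected when $d$ is multiplied by a constant. In the two proofs we therefore take $d(s)$ to be the expected number of visits to $s$ per lap of the ring. Then $d(x)=1$ and $d(u)=H$. Apart from $u$, a layer of $w$ states outside the forks has mean holding time $w$. A layer of $w$ states within a lane has mean holding time $2w$.

Suppose that $n\le m\Lambda$. For $j<n$, the state $X_j$ is independent of all later states, and $d(X_j)$ is deterministic. Hence the conditioning in (10) can be dropped for every $k\ge n$.

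**Lemma 3.** *Let $n\le m\Lambda$.*

*(a) If $m$ does not divide $n$, then $K_n(x)\le Cn$.*

*(b) If $n=qm$ with $q\in Q$, then $K_n(x)\le C(m\Lambda+H4^{-M})$.*

*Proof.* We split (10) into three parts and use the triangle inequality.

The first part consists of the terms $k<n$. These equal $\gamma^k\mathbf 1\{X_k=s\}e^{-d(s)t}$ and are supported on distinct states. The squared norm of their sum is at most $n/2$.

The second part consists of the terms $k\ge n$, restricted to paths on which $T_k$ includes a holding time in a slow layer. On these paths $\phi_k\le1/\Omega$. Invariance of $d$ gives $\Pr(X_k=s)\le d(s)/d(x)=d(s)$. Thus the $k$th term is at most $\gamma^k/\Omega$ pointwise, and its integral against $d(s)\,dt$ is at most $\gamma^k$. Its norm is therefore at most $\gamma^k/\sqrt\Omega$. The second part has norm at most $H/\sqrt\Omega\le1$.

The third part is the remainder. Once the chain has left $u$, either it is in a slow layer or it has crossed at least $n$ consecutive slow layers. So the third part involves only the first passage through the delay line and the first stay at $u$.

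For $k\ge n$, the sum $T_k$ includes layers $j=k\bmod n$ and $j+n$, both below $2m\Lambda$. If $m\nmid n$, one of them is slow. The third part is then zero, which proves (a).

Now let $n=qm$ with $q\in Q$. Only multiples $k$ of $m$ contribute to the third part. Call the first stay at $u$ stage $M+1$. We claim that, conditionally on $X_k$ being a given state in stage $i$,
$$\text{the density of }T_k\text{ is at most }C2^{-M-i}.\tag{14}$$

To see this, note that $T_k$ includes a holding time $\tau$ of mean $2^M$ from the stem. Let $Y$ be the part of $T_k$ that comes from the $q$-forks of stages $1,\dots,i-1$. The sum $\tau+Y$ is independent of the conditioning event and the rest of $T_k$, taken together. It therefore suffices to bound the density of $\tau+Y$.

The $q$-fork of stage $l$ contributes exactly $p_l$ holding times to $Y$. Each has mean $2w_l(3+\epsilon_la)$, where $\epsilon_l$ is the lane and $a=a_q(k/m)\ne0$. Given $\epsilon=(\epsilon_1,\dots,\epsilon_{i-1})$, the mean of $Y$ is thus
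$$\mu_\epsilon=\sum_{l<i}2^{M+l+1}(3+\epsilon_la).$$
These $2^{i-1}$ means are at least $2^M$ apart. By (5), the conditional variance of $Y$ is at most $\sum_lp_l(10w_l)^2\le400\cdot4^M$.

Fix $t$ and put $\Delta_\epsilon=|t-\mu_\epsilon|/2^M$. Distinguishing whether $|Y-\mu_\epsilon|\ge2^M\Delta_\epsilon/2$, Chebyshev's inequality bounds the conditional density of $\tau+Y$ at $t$ by
$$2^{-M}\,\mathbb E\big[e^{-|t-Y|/2^M}\mid\epsilon\big]\le2^{-M}\Big(\min\big(1,1600\Delta_\epsilon^{-2}\big)+e^{-\Delta_\epsilon/2}\Big).$$
For each integer $j\ge0$, at most two sign vectors have $\Delta_\epsilon\in[j,j+1)$. The bracketed expressions therefore sum to at most $C$. Each sign vector has probability $2^{1-i}$, which proves (14).

For $s$ in layer $k<N$ we have $\Pr(X_k=s)=d(s)$. Hence this layer contributes to the squared norm at most the supremum of the conditional densities of $T_k$. The stem contributes at most $2\Lambda$. Stage $i\le M$ has $\Lambda p_i$ active layers and contributes at most $C\Lambda p_i2^{-M-i}=C\Lambda/w_i$. By (5), the delay line contributes at most $C\Lambda$ in total.

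At $u$, the third part is a mixture of densities bounded by $C4^{-M}$, with total weight at most $H^{-1}\sum_{l\ge0}\gamma^l=1$. Since $d(u)=H$, it contributes at most $CH4^{-M}$. Adding the three parts proves (b). ∎

**Lemma 4.** *(a) Every module satisfies $K_m(x)\ge cH/(m^2\sqrt\Lambda\,2^M)$.*

*(b) If $m=1$ and $Q=\{q\}$ with $q$ a power of two, then $K_n(x)\ge c\sqrt H$ for all $1\le n<q$.*

*Proof.* Suppose that $T$ has density $f$ and $\mathbb E(T-\mu)^2\le v$ for some $\mu$. Then an interval of length $4\sqrt v$ carries mass at least $3/4$. By Cauchy–Schwarz,
$$\int f^2\ge\frac1{8\sqrt v}.\tag{15}$$
All terms of (10) are nonnegative. We retain only $s=u$ and the first stay at $u$.

(a) Let $n=m$ and retain $k=N+ml$ for $l\ge0$. The retained function is a probability density $f$ multiplied by
$$\frac1H\sum_{l\ge0}\gamma^{N+2ml}=\frac{\gamma^N}{H(1-\gamma^{2m})}\ge\frac cm,$$
where we used (6). Here $f$ is the density of a sum of two independent variables.

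The first is the total holding time in all active layers. Each $q$-fork contains a whole number of periods of $a_q$, so the conditional mean of this total does not depend on the lanes. Its variance is therefore at most $1+2\Lambda4^M+400\Lambda4^M$.

The second is a geometric sum of exponential variables of rate $H$. It is exponential with rate $H(1-\gamma^{2m})\ge1$, so its variance is at most $1$. Now (15) and $d(u)=H$ prove (a).

(b) Retain all $k=N+l$ with $l\ge0$. The retained function is the density of a variable $T$ multiplied by $\gamma^N/(H(1-\gamma^2))\ge c$. Here $T$ is distributed as $T_{N+l}$ during the first stay at $u$, with $l$ geometric of ratio $\gamma^2$. Let $\mu$ be the mean total holding time in the delay line. By (15), it suffices to show that $\mathbb E(T-\mu/n)^2\le CH$.

The part of $T$ spent at $u$ is at most an exponential variable of rate at least $1$, as in (a). Given $l$ and the lanes, the remaining part has variance at most $Cq4^M\le CH$.

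It remains to control its conditional mean. In any interval of $\ell$ integers, the number belonging to a given class modulo $n$ is within $1$ of $\ell/n$. So this mean differs from $\mu/n$ by at most
$$1+2^M+\sum_{i=1}^M\big(6w_i+2w_i|\Delta_i|\big),\qquad\Delta_i=\sum_{j\text{ in stage }i,\ j\equiv k\ (\mathrm{mod}\ n)}a_q(j).\tag{16}$$

Any $q$ consecutive integers split into at most three intervals on which $a_q$ is constant, and $a_q$ sums to zero over all $q$ of them. They therefore contribute at most $3$ in absolute value to $\Delta_i$.

Any $nq$ consecutive integers contribute zero. Indeed, their contribution is the sum of the $q$-periodic sequence $t\mapsto a_q(j_0+nt)$ over one period. Since $q$ is a power of two and $n<q$, some $t_0$ satisfies $nt_0\equiv q/2\pmod q$. Shifting by $t_0$ reverses the sign of the sequence, so its sum is zero.

Stage $i$ has $qp_i$ cells, so $|\Delta_i|\le3\min(p_i,n)\le3\sqrt{p_iq}$. By (4) and (5),
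$$w_i\le w_i\sqrt{p_iq}\le\sqrt H\,2^{-(M-i)/4}.$$
Also $2^M\le\sqrt H$. Thus (16) is at most $C\sqrt H$, as required. ∎

In what follows, suprema are over all instances with the given discount factor.

**Theorem 2.** *(a) For $2\le n\le\sqrt H$,*
$$\sup\frac{\mathcal E(1)}{\mathcal E(n)}\asymp\frac{\sqrt H}n.$$
*The lower bound holds for all $2\le n\le H$.*

*(b) The largest gain from tuning $n$ satisfies*
$$\sup\frac{\mathcal E(1)}{\inf_n\mathcal E(n)}\asymp\sqrt H.$$

*(c) Let $H$ exceed an absolute constant. For every instance, $\mathcal E$ has a minimizer and all its minimizers are at most $C\sqrt H$. For some instance, all minimizers are at least $c\sqrt H$.*

*Proof.* The upper bounds in (a) and (b) follow from Theorem 1(a). For the lower bounds, take a single module with $m=1$, $Q=\{n\}$ and $M$ maximal. Lemmas 3(b) and 4(a) give $K_n(x)\le Cn$ and $K_1(x)\ge c\sqrt H$. Only $x$ contributes to (8), so (a) follows. Taking $n=2$ gives (b).

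If both $n/\sqrt H$ and $\sqrt H$ exceed a sufficiently large absolute constant, Theorem 1(a) gives $\mathcal E(1)<\mathcal E(n)$. This proves the first assertion of (c).

For the second, take a single module with $m=1$, $Q=\{q\}$ and $M$ maximal, where $q$ is a power of two. Lemma 3(b) gives $K_q(x)\le Cq$, while Lemma 4(b) gives $K_n(x)\ge c\sqrt H$ for all $n<q$. Choose the largest power of two $q\le\sqrt H$ for which $Cq<c\sqrt H$. Then $q\asymp\sqrt H$, and every minimizer is at least $q$. ∎

**Theorem 3.** *Fix distinct positive integers $m$ and $n$. As $H\to\infty$, with constants depending only on $m$ and $n$,*
$$\sup\frac{\mathcal E(m)}{\mathcal E(n)}=\begin{cases}\Theta(\sqrt H)&\text{if }m\text{ divides }n,\\ \Theta(H)&\text{otherwise.}\end{cases}$$

*Proof.* The upper bounds are Theorem 1(b) and (c). If $m\mid n$, take a single module with parameters $m$, $Q=\{n/m\}$ and $M$ maximal, and apply Lemmas 3(b) and 4(a). If $m\nmid n$, take $Q=\{n+1\}$ and $M=0$, and apply Lemmas 3(a) and 4(a). ∎

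**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $L\ge2$, and let $f_1,\dots,f_L$ be positive numbers satisfying*
$$\frac{\max_nf_n}{\min_nf_n}\le c_0\frac{\sqrt H}{L^{7/2}}.\tag{17}$$
*Then some instance has $\mathcal E(n)=f_n$ for all $n=1,\dots,L$. For each fixed $L$, the order $\sqrt H$ in (17) is best possible.*

*Proof.* Form a ring of $L$ modules. The $m$th has parameters $m$, $Q=\{2,\dots,\lceil L/m\rceil+1\}$ and $M$ maximal, and its first state is $x_m$. For this module,
$$L\le m\Lambda\le9L^2/m.$$
If $c_0\le1/3$, then (17) implies $H\ge9L^2$, so (4) can be met.

Every $n\le L$ other than $m$ falls under part (a) or part (b) of Lemma 3. Together with Lemma 4(a), this gives
$$K_m(x_m)\ge c\sqrt H\,m^{-3/2},\qquad K_n(x_m)\le CL^2/m\quad(n\le L,\ n\ne m).$$
The $L\times L$ matrix $F_{nm}=K_n(x_m)/K_m(x_m)$ therefore has unit diagonal and off-diagonal entries at most $CL^{5/2}/\sqrt H$. For small enough $c_0$, its maximum row-sum norm satisfies
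$$\|F-I\|_\infty\le\frac{\min_nf_n}{4\max_nf_n}.$$

By the Neumann series, $F$ is invertible, and $\omega=F^{-1}f$ satisfies $|\omega_m-f_m|\le\frac13\min_nf_n$ for every $m$. In particular $\omega_m>0$. With $d$ again normalized to be a probability distribution, choose the rewards by
$$r_{x_m}^2=\frac{\omega_m}{d(x_m)K_m(x_m)}.$$
Then (8) gives $\mathcal E(n)=(F\omega)_n=f_n$ for all $n\le L$.

Finally, Theorem 1 excludes every curve with $f_1>C\sqrt H\,f_2$. This proves the last assertion. ∎

**Remark 1.** By (3), a procedure that minimizes $J$ exactly returns $n=1$. Theorem 2(b) shows that its worst-case loss against the optimal $n$ is a factor $\Theta(\sqrt H)$ in mean squared error, or $\Theta(H^{1/4})$ in root mean squared error. A better optimizer for $J$ cannot reduce this loss.

**Remark 2.** Exact access to $\mathcal E$ would not give local search a guarantee. For fixed $L$ and large $H$, Theorem 4 realizes all $L!$ rankings of the lookaheads, including curves with $\lceil L/2\rceil$ strict local minima.

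It also realizes each of the $L$ curves that equal $1$ at one point and $c_0\sqrt H/L^{7/2}$ at all the others. Consider a possibly randomized search that learns about the instance only through $t$ evaluations of $\mathcal E$ on $\{1,\dots,L\}$. Until it finds the special point, all its answers are identical. On one of these curves, it therefore returns that point with probability at most $(t+1)/L$. This argument does not apply to procedures that use further information, such as an estimate of the transition matrix.

## V. Conclusions

We determined, up to constants, how much the choice of $n$ can improve the asymptotic error of tabular TD and how large the optimal $n$ can be. Both quantities are of order $\sqrt H$. Within a dynamic range of this order, the errors at any fixed number of lookaheads can be prescribed arbitrarily. Thus neither the variance of the return nor the local shape of the true error identifies the optimal $n$ in general.

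Several questions remain. For $n>\sqrt H$, our upper and lower bounds on $\sup\mathcal E(1)/\mathcal E(n)$ do not match, and we have not optimized the power of $L$ in (17). The examples are large, non-reversible chains, and the constants are not tuned for moderate horizons. Lemma 1 transfers the conclusions to constant step-sizes that are small relative to the instance. It would be of interest to know whether they persist at a prescribed constant step-size.

## References

[1] L. Mandal and S. Bhatnagar, "$n$-step temporal difference learning with optimal $n$," arXiv:2303.07068, 2023.

[2] R. S. Sutton and A. G. Barto, *Reinforcement Learning: An Introduction*, 2nd ed. MIT Press, 2018.

[3] M. Kearns and S. Singh, "'Bias-variance' error bounds for temporal difference updates," in *Proc. COLT*, 2000.

[4] S. Singh and P. Dayan, "Analytical mean squared error curves for temporal difference learning," *Machine Learning*, vol. 32, 1998.

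[5] Z. Chen, S. T. Maguluri, S. Shakkottai, and K. Shanmugam, "A Lyapunov theory for finite-sample guarantees of asynchronous Q-learning and TD-learning variants," arXiv:2102.01567, 2021.

[6] B. Daley, M. White, and M. C. Machado, "Averaging $n$-step returns reduces variance in reinforcement learning," in *Proc. ICML*, 2024.

[7] Y. Duan and M. J. Wainwright, "A finite-sample analysis of multi-step temporal difference estimates," in *Proc. L4DC*, PMLR vol. 211, 2023.

[8] D. Cheikhi and D. Russo, "On the statistical benefits of temporal difference learning," arXiv:2301.13289, 2023.

[9] H.-R. Pan and B. Schölkopf, "On the variance of temporal difference learning and its reduction using control variates," arXiv:2606.20357, 2026.

[10] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[11] V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis, and S. Meyn, "The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning," arXiv:2110.14427, 2021.

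[12] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, no. 3, 2007.

[13] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.
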